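# A direct proof of strong convergence of the splitting-midpoint method in $q$-uniformly smooth and uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Shi proved that their splitting-midpoint algorithm converges strongly to a zero of the sum of an $m$-accretive operator and a $\mu$-inversely strongly accretive operator in a real $q$-uniformly smooth and uniformly convex Banach space. Their theorem assumes that a zero exists, that the errors are summable, and that the parameters and the duality mapping satisfy certain conditions. We give a short proof of the whole theorem, including the variational inequality that identifies the limit. The limit is obtained as the minimizer of a weighted average of powers of the distances to the iterates. No implicit path, asymptotic regularity estimate or weak convergence argument is needed. The assumption that the duality mapping is weakly sequentially continuous at zero is not used.

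**MSC:** 47H06; 47H09; 47H10

**Keywords:** accretive operator; splitting method; implicit midpoint rule; asymptotic center; strong convergence; variational inequality

## 1 Introduction and preliminaries

Throughout, $E$ is a real Banach space, $E^*$ is its dual, $\langle\cdot,\cdot\rangle$ is the pairing between them, and $q>1$. The arrow $\to$ refers to the norm topology.

The space $E$ is *uniformly convex* if unit vectors $u_n,v_n$ with $\|u_n+v_n\|\to2$ always satisfy $u_n-v_n\to0$. It is *$q$-uniformly smooth* if, for some constant $C$, we have $\frac12(\|x+y\|+\|x-y\|)\le 1+C\|y\|^q$ whenever $\|x\|=1$.

From now on $E$ has both properties. Each $x\in E$ then has exactly one $J_qx\in E^*$ with
$$\langle x,J_qx\rangle=\|x\|^q,\qquad \|J_qx\|=\|x\|^{q-1}.$$
The normalized duality mapping $J$ is defined in the same way with exponent $2$. It is odd and norm-to-norm continuous, and it agrees with $J_q$ on the unit sphere.

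We use the following classes of operators.

1. A mapping $f:E\to E$ is a *contraction with coefficient* $k\in(0,1)$ if it is $k$-Lipschitz. A $1$-Lipschitz mapping is called *nonexpansive*.
2. An operator $A:E\to2^E$ is *$m$-accretive* if $\langle \xi-\xi',J_q(x-x')\rangle\ge0$ for all $\xi\in Ax$, $\xi'\in Ax'$, and $I+rA$ is onto for every $r>0$. Its resolvents $J_r^A=(I+rA)^{-1}$ are then single-valued and nonexpansive on $E$.
3. A mapping $B:E\to E$ is *$\mu$-inversely strongly accretive*, where $\mu>0$, if $\langle Bx-By,J_q(x-y)\rangle\ge\mu\|Bx-By\|^q$ for all $x,y$.
4. A bounded linear operator $T$ on $E$ is *strongly positive with coefficient* $\overline\gamma>0$ if $\langle Tx,Jx\rangle\ge\overline\gamma\|x\|^2$ for all $x$.

A standard tool for the inclusion $0\in Ax+Bx$ is the forward-backward iteration
$$x_{n+1}=W_{r_n}x_n,\qquad W_r:=J_r^A(I-rB). \tag{1}$$
It goes back to Lions and Mercier [2] and Passty [3], and Banach space versions are studied in [4, 5]. For a nonexpansive mapping $U$ on a Hilbert space, Marino and Xu [6] considered
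$$x_{n+1}=\gamma_n\eta f(x_n)+(I-\gamma_nT)Ux_n, \tag{2}$$
while Alghamdi *et al.* [7] considered the implicit midpoint rule
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nU\Big(\frac{x_n+x_{n+1}}2\Big). \tag{3}$$

In 2015, Wei and Shi [1] merged (1)–(3) into the algorithm
$$\begin{cases}x_0\in E,\\ y_n=\alpha_nx_n+(1-\alpha_n)W_{r_n}\big(\frac{x_n+y_n}2\big),\\ x_{n+1}=\gamma_n\eta f(x_n)+(I-\gamma_nT)y_n+e_n,\quad n\ge0.\end{cases}\tag{A}$$
Their main result is [1, Theorem 10], whose hypotheses are recalled in Remark 6. It states that $\{x_n\}$ converges strongly to the unique $p\in(A+B)^{-1}0$ such that
$$\langle (T-\eta f)p,J(p-z)\rangle\le0\quad\text{for all } z\in(A+B)^{-1}0. \tag{4}$$
A variant for infinite families of operators appears in [8].

The proof in [1] follows the usual plan for such iterations in Banach spaces, for which see Shioji and Takahashi [9], Xu [10] and the unified treatment of Chancelier [11]. The plan has four parts:

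- (a) prove or quote the convergence of an implicit path, a result of Browder–Reich type [12, 13], in order to produce $p$;
- (b) show that $x_{n+1}-x_n\to0$, so that the iterates are approximate fixed points;
- (c) compare the iterates with the path to get $\limsup_n\langle(T-\eta f)p,J(p-x_n)\rangle\le0$;
- (d) conclude with a scalar recursion.

There are well-known shortcuts. Suzuki [14] reduces viscosity iterations to the case of constant $f$, and Maingé's subsequence technique [15] can often replace (b). Neither supplies the point $p$ or the inequality in (c).

We omit (a), (b) and (c). Instead we average the functions $\|x_n-\cdot\|^q$, with weights given by the contraction factors of (A), and let $p$ minimize the upper limit $\Phi$ of these averages. A forward-backward step from $p$ does not increase $\Phi$, so $p$ is a zero of $A+B$. A small step from $p$ in the direction $-(T-\eta f)p$ cannot decrease $\Phi$, and this forces $x_n\to p$.

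Several ingredients are borrowed. Minimizing an asymptotic distance is Edelstein's method of asymptotic centers [16]. Perturbing the minimizer is the idea behind the proofs of the path theorem by Reich [13] and Morales [17]; see the account by Kohlenbach and Sipoş [18]. Step 3 below adapts the familiar fixed point argument with a shift-invariant mean (see [19]), and the variation condition on $\{\gamma_n\}$ is Wittmann's [20]. What we have not found elsewhere is the choice of weights that lets these ideas act directly on the iterates.

The resulting proof has the following features:

(i) it involves no auxiliary curve, sunny nonexpansive retraction, demiclosedness principle, Banach limit or subsequence;

(ii) apart from the basic facts above and Banach's contraction principle, it quotes only the two norm inequalities of Lemma 1;

(iii) it covers [1, Theorem 10] in full and leaves several of its hypotheses unused.

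Two lemmas finish the preliminaries.

**Lemma 1** (Xu [21]) *There is a constant $K_q>0$ such that*
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+K_q\|y\|^q\qquad(x,y\in E). \tag{5}$$
*For each $R>0$ there is a strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*
$$\Big\|\frac{x+y}2\Big\|^q\le\frac12\|x\|^q+\frac12\|y\|^q-g(\|x-y\|)\qquad(\|x\|,\|y\|\le R). \tag{6}$$

As usual, '$q$-uniformly smooth with constant $K_q$' means that (5) holds. We put
$$r^*:=(q\mu/K_q)^{1/(q-1)}.$$

The second lemma is a standard recursion (compare [22]). We need it for sequences of arbitrary sign, so we include the proof.

**Lemma 2** *Let $\tau_n\in(0,1)$ and $\sigma_n\ge0$, with $\sum\tau_n=\infty$ and $\sum\sigma_n<\infty$. If real numbers $b_n$ satisfy*
$$b_{n+1}-(1-\tau_n)b_n\le o(\tau_n)+\sigma_n,$$
*then $\limsup_n b_n\le0$.*

*Proof* Let $\delta>0$. If $m$ is large, then $b_{n+1}-\delta\le(1-\tau_n)(b_n-\delta)+\sigma_n$ for $n\ge m$. Hence
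$$b_n-\delta\le|b_m-\delta|\prod_{i=m}^{n-1}(1-\tau_i)+\sum_{i\ge m}\sigma_i .$$
The product tends to $0$ as $n\to\infty$. Now let $m\to\infty$ and $\delta\to0$. □

## 2 Strong convergence theorems

We begin with the weighted asymptotic center and the elementary properties of $W_r$.

**Lemma 3** *Let $\{x_n\}\subset E$ be bounded and let $\tau_n\in(0,1)$. For $x\in E$ define*
$$\Phi_0(x)=\|x_0-x\|^q,\qquad \Phi_{n+1}(x)=(1-\tau_n)\Phi_n(x)+\tau_n\|x_{n+1}-x\|^q. \tag{7}$$
*Then $\Phi:=\limsup_n\Phi_n$ has exactly one minimizer on $E$.*

*Proof* Each $\Phi_n$ is a convex combination of the functions $\|x_l-\cdot\|^q$, $l\le n$. Thus $\Phi$ is finite, nonnegative and Lipschitz on bounded sets, and $\Phi(x)\to\infty$ as $\|x\|\to\infty$. Any minimizing sequence $\{v_i\}$ is therefore bounded. Applying (6) to $x_l-v_i$ and $x_l-v_j$ and averaging over $l$, we get
$$\inf\Phi\le\Phi\Big(\frac{v_i+v_j}2\Big)\le\frac12\Phi(v_i)+\frac12\Phi(v_j)-g(\|v_i-v_j\|).$$
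So every minimizing sequence is Cauchy, which gives both existence and uniqueness. □

**Lemma 4** (compare [4]) *Let $A$ be $m$-accretive, let $B$ be $\mu$-inversely strongly accretive, and let $r,s>0$. Then:*

(a) *the fixed points of $W_r$ are exactly the zeros of $A+B$;*

(b) $\|W_sx-W_rx\|\le|1-s/r|\,\|x-W_rx\|$ *for all $x\in E$;*

(c) *$W_r$ is nonexpansive if $r\le r^*$.*

*Proof* The equation $w=W_rx$ means that $(x-w)/r-Bx\in Aw$. Taking $w=x$ gives (a). The same inclusion shows that $w=J_s^A\big(w+\frac sr(x-w)-sBx\big)$, and comparison with $W_sx=J_s^A(x-sBx)$ gives (b). Finally, (5) yields
$$\|(I-rB)x-(I-rB)y\|^q\le\|x-y\|^q-r(q\mu-K_qr^{q-1})\|Bx-By\|^q,$$
which gives (c). □

**Theorem 5** *Let $E$ be uniformly convex and $q$-uniformly smooth with constant $K_q$. Let $A:E\to2^E$ be $m$-accretive and $B:E\to E$ be $\mu$-inversely strongly accretive, with $Z:=(A+B)^{-1}0\neq\emptyset$. Let $f$ be a contraction on $E$ with coefficient $k$, let $T$ be a strongly positive bounded linear operator on $E$ with coefficient $\overline\gamma$, and let $0<\eta<\overline\gamma/k$. Assume that $\alpha_n,\gamma_n\in(0,1)$, $e_n\in E$, and*

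(i) $\sum\gamma_n=\infty$, $\gamma_n\to0$ *and* $\alpha_n\to0$;

(ii) $\sum|\gamma_{n+1}-\gamma_n|<\infty$;

(iii) $0<r_n\le r^*$ *and* $r_n\to r>0$;

(iv) $\sum\|e_n\|<\infty$.

*Then algorithm* (A) *is well defined, and $\{x_n\}$ converges strongly to a point $p\in Z$. This point is the only solution of* (4) *in $Z$.*

*Proof* Put
$$c=\tfrac12(\overline\gamma-\eta k)>0,\qquad \tau_n=c\gamma_n,\qquad F=\tfrac1c(T-\eta f).$$
The argument has five steps.

**Step 1.** *The points $y_n$ are well defined, and*
$$\|y_n-z\|\le\|x_n-z\|\qquad(z\in Z). \tag{8}$$

By Lemma 4(c), the map $y\mapsto\alpha_nx_n+(1-\alpha_n)W_{r_n}(\frac{x_n+y}2)$ is $\frac12$-Lipschitz, so it has a unique fixed point $y_n$. Since $W_{r_n}z=z$,
$$\|y_n-z\|\le\alpha_n\|x_n-z\|+\frac{1-\alpha_n}2\big(\|x_n-z\|+\|y_n-z\|\big),$$
which rearranges to (8).

**Step 2.** *The sequence $\{x_n\}$ is bounded, $x_{n+1}-y_n\to0$, and for all large $n$,*
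$$\|x_{n+1}-z+\tau_nFz\|\le(1-\tau_n)\|x_n-z\|+\|e_n\|\qquad(z\in Z). \tag{9}$$

Applying (5) to unit vectors gives $\|I-\gamma_nT\|^q\le1-q\gamma_n\overline\gamma+K_q\gamma_n^q\|T\|^q$. Thus $\|I-\gamma_nT\|\le1-\gamma_n\overline\gamma+o(\gamma_n)$, and for large $n$,
$$\tau_n<1,\qquad \|I-\gamma_nT\|+\gamma_n\eta k\le1-\tau_n .$$
After discarding finitely many iterates and renumbering, we may assume this for all $n\ge0$. Now (9) follows from (8) and the identity
$$x_{n+1}-z+\tau_nFz=(I-\gamma_nT)(y_n-z)+\gamma_n\eta\big(f(x_n)-f(z)\big)+e_n .$$

Fix $z\in Z$. By (9), Lemma 2 applies to $b_n=\|x_n-z\|-\|Fz\|$, so $\{x_n\}$ is bounded. Then $\{y_n\}$ and $h_n:=Ty_n-\eta f(x_n)$ are bounded too, and
$$x_{n+1}-y_n=e_n-\gamma_nh_n\to0. \tag{10}$$

For the rest of the proof, let $p$ be the minimizer given by Lemma 3 for these $x_n$ and $\tau_n$, and write $a_n=\|x_n-p\|^q$.

**Step 3.** $p\in Z$.

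Let $w=W_rp$ and $m_n=\frac12(x_n+y_n)$. Lemma 4(b) gives $W_{r_n}p\to w$, and (A) gives
$$y_n-W_{r_n}m_n=\frac{\alpha_n}{1-\alpha_n}(x_n-y_n)\to0 .$$
Together with (10) and Lemma 4(c), these facts imply
$$\|x_{n+1}-w\|\le\|W_{r_n}m_n-W_{r_n}p\|+o(1)\le\tfrac12\|x_n-p\|+\tfrac12\|x_{n+1}-p\|+o(1).$$
All terms are bounded and $t\mapsto t^q$ is convex, so
$$\|x_{n+1}-w\|^q\le\tfrac12(a_n+a_{n+1})+o(1).$$

Set $b_n=\Phi_n(w)-\Phi_n(p)+\frac12\tau_na_n$. By (7),
$$\begin{aligned}b_{n+1}-(1-\tau_n)b_n&=\tau_n\big(\|x_{n+1}-w\|^q-a_{n+1}\big)+\tfrac12\tau_{n+1}a_{n+1}-\tfrac12(1-\tau_n)\tau_na_n\\&\le\tfrac12|\tau_{n+1}-\tau_n|\,a_{n+1}+o(\tau_n).\end{aligned}$$
Condition (ii) and Lemma 2 give $\limsup_n b_n\le0$, and hence $\Phi(w)\le\Phi(p)$. The minimizer is unique, so $w=p$. By Lemma 4(a), $p\in Z$.

**Step 4.** $x_n\to p$.

Take $z=p$ in (9), and pair the vector on its left side with $qJ_q(x_{n+1}-p)$. Young's inequality gives $q\|x_n-p\|\,\|x_{n+1}-p\|^{q-1}\le a_n+(q-1)a_{n+1}$. Hence, with $M=q\sup_n\|x_n-p\|^{q-1}$,
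$$qa_{n+1}+q\tau_n\langle Fp,J_q(x_{n+1}-p)\rangle\le(1-\tau_n)\big(a_n+(q-1)a_{n+1}\big)+M\|e_n\|.$$
In terms of $d_n:=(q-1)a_{n+1}+q\langle Fp,J_q(x_{n+1}-p)\rangle$, this reads
$$a_{n+1}-(1-\tau_n)a_n\le-\tau_nd_n+M\|e_n\|. \tag{11}$$

Fix $0<s<1/(q-1)$, and put
$$p_s=p-sFp,\qquad \theta=1-(q-1)s\in(0,1),\qquad C=K_q\|Fp\|^q.$$
Inequality (5), with $x=x_{n+1}-p$ and $y=sFp$, reads
$$\|x_{n+1}-p_s\|^q-\theta a_{n+1}-Cs^q\le s\,d_n. \tag{12}$$

Add $s$ times (11) to $\tau_n$ times (12), so that $d_n$ cancels. By (7), the result is
$$b_{n+1}-(1-\tau_n)b_n\le sM\|e_n\|,\qquad\text{where now } b_n:=sa_n+\Phi_n(p_s)-\theta\Phi_n(p)-Cs^q .$$
Lemma 2 therefore gives
$$\limsup_{n\to\infty}\big(sa_n+\Phi_n(p_s)\big)\le\theta\Phi(p)+Cs^q. \tag{13}$$

Both terms on the left of (13) are nonnegative. Dropping the first and using the minimality of $p$, we get
$$\Phi(p)\le\Phi(p_s)\le\theta\Phi(p)+Cs^q.$$
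Thus $(q-1)\Phi(p)\le Cs^{q-1}$, and letting $s\to0$ shows that $\Phi(p)=0$. Dropping the second term instead, we now get $\limsup_n a_n\le Cs^{q-1}$. Letting $s\to0$ again gives $a_n\to0$.

**Step 5.** *The point $p$ is the only solution of* (4) *in $Z$.*

Suppose that $\langle(T-\eta f)p,J(p-z)\rangle>0$ for some $z\in Z$. Then $p\ne z$. By (10) and Step 4, $h_n\to(T-\eta f)p$. For large $n$, apply the unit functional $J(x_{n+1}-z)/\|x_{n+1}-z\|$ to the identity
$$x_{n+1}-z+\gamma_nh_n=y_n-z+e_n .$$
By (8) and the continuity of $J$, there is $\delta>0$ such that
$$\|x_{n+1}-z\|+\delta\gamma_n\le\|x_n-z\|+\|e_n\|$$
for all large $n$. Summing over $n$ contradicts (i) and (iv). Hence $p$ solves (4).

If $p'\in Z$ is another solution, test each of the two inequalities at the other point and add them. This gives
$$(\overline\gamma-\eta k)\|p-p'\|^2\le\langle(T-\eta f)p-(T-\eta f)p',J(p-p')\rangle\le0,$$
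so $p'=p$. □

**Remark 6** Theorem 10 of [1] has the same setting and conclusion as Theorem 5. It assumes (i), (ii) and (iv), together with the following:

- $0<\varepsilon\le r_n\le r^*$ and $\sum|r_{n+1}-r_n|<\infty$, which imply (iii);
- $0<\eta<\overline\gamma/(2k)$, which implies our bound on $\eta$;
- $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and the weak sequential continuity of $J$ at zero, neither of which we use.

Thus Theorem 5 contains [1, Theorem 10]. We also make no use of the formula for $\|aI-bT\|$ that accompanies the definition of strong positivity in [1]. The error-free algorithm is the case $e_n\equiv0$.

## 3 Applications

We illustrate Theorem 5 with a Neumann problem in a space where the weak continuity hypothesis of [1] fails.

**Example 1** Let $1<q<2$ and $E=L^q(0,1)$. This space is uniformly convex and $q$-uniformly smooth, and $J_qu=|u|^{q-1}\operatorname{sgn}u$. Given $h\in E$ and a nondecreasing $1$-Lipschitz function $\psi:\mathbb R\to\mathbb R$, consider
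$$-u''+\psi(u)=h\ \text{ a.e. in }(0,1),\qquad u'(0)=u'(1)=0. \tag{B}$$

Let $Au=-u''$ on $\{u\in W^{2,q}(0,1):u'(0)=u'(1)=0\}$. This operator is $m$-accretive, because $-A$ generates the Neumann heat semigroup, which is a contraction semigroup on $E$. Let $Bu=\psi(u)-h$. Then
$$\langle Bu-Bv,J_q(u-v)\rangle=\int_0^1|\psi(u)-\psi(v)|\,|u-v|^{q-1}\,dt\ge\|Bu-Bv\|^q,$$
so $B$ is $1$-inversely strongly accretive. The zeros of $A+B$ are exactly the solutions of (B) in $W^{2,q}(0,1)$, and Theorem 5 gives the following result.

**Theorem 7** *Suppose that* (B) *has a solution in $W^{2,q}(0,1)$. Let $f$, $T$, $\eta$, $\alpha_n$, $\gamma_n$, $r_n$ and $e_n$ satisfy the assumptions of Theorem* 5 *with $E=L^q(0,1)$ and $\mu=1$. Then the sequence generated by* (A) *converges in $L^q(0,1)$ to the unique solution of* (B) *that satisfies* (4).

A classical construction (compare Opial [23]) shows that $J$ is not weakly sequentially continuous at zero in this space. Let $v$ be $1$-periodic, equal to $2$ on $(0,\frac13)$ and to $-1$ on $(\frac13,1)$. The functions $v_n(t)=v(nt)$ have constant norm and tend weakly to $0$. However, $Jv_n$ is a fixed positive multiple of $J_qv_n$, and $\langle1,J_qv_n\rangle=(2^{q-1}-2)/3\neq0$ for every $n\ge1$.
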